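\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}^2}
\newcommand{\Risk}[1]{\mathfrak{R}_{\mathsf{#1}}}
\newcommand{\kp}{\kappa_{\mathsf{ptl}}}
\newcommand{\ks}{\kappa_{\mathsf{sft}}}

\title{The Fundamental Limits of Knowledge Transfer\\ from Teachers with a Hidden State}
\author{Claude}
\date{Autonomous unpublished manuscript}

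\begin{document}
\maketitle

\begin{abstract}
Zhao and Zhu showed that, over $S$ inputs and $A$ labels, revealing the teacher probability of each sampled label lowers the cost of knowledge transfer from $SA/\epsilon^2$ samples to $SA/\epsilon$, and that complete soft labels lower it to $S/\epsilon$. We determine how far these accelerations extend to a teacher that draws one of $K\ge2$ hidden states, keeps it for a session of $m$ samples, and reports exact probabilities given that state. One hidden bit can already erase the gain in $\epsilon$. For fixed $K$ and $m$, transfer via probabilities of sampled labels takes $\Theta(\epsilon^{-2}+SA\,\epsilon^{-c})$ sessions, where $c=2$ if $m<K$ and $c=2-1/K$ if $m\ge K$. Transfer via complete soft labels takes $\Theta(\epsilon^{-2}+S\epsilon^{-c})$ sessions, where $c=2$ if $m=1$, and otherwise $c=4/3$ for two states and $c=3/2$ for three or more. Unnormalized logits of sampled labels, which are as good as probabilities when nothing is hidden, fall back to the rate of hard labels. For hard, partial and complete soft labels, our lower and upper bounds match up to factors depending only on $K$, uniformly in the number and length of the sessions, in $S$, and in $A\ge K+2$.
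\end{abstract}

\section{Introduction}

Knowledge distillation rests on the belief that a teacher's probabilities teach more than its answers \citep{hinton,lopez}. \citet{zz} turned this belief into minimax rates over an input space $\cS$ of size $S$ and a label space $\cA$ of size $A$. Given $n$ samples $(s,a)$, a student can learn the teacher policy $\pi^\star$ in total variation at rate $\sqrt{SA/n}$. If every sample comes with the number $\pi^\star(a|s)$, the rate becomes $SA/n$. If it comes with the vector $\pi^\star(\cdot|s)$, the rate becomes $S/n$.

These rates are tight, so what remains to be improved is their scope. Both fast rates use the fact that a reported number is an entry of the very table the student wants to learn. Yet many teachers condition on something the student never sees. A service may route a conversation to one of several models, a language model may read a concealed system prompt, and a batch of examples may go to an anonymous member of a panel. The reports of such a teacher are honest and noiseless, but they are conditional on a hidden state, whereas the behavior to be imitated is the average over that state. This leads to the following question:

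\begin{center}
\textit{How much of the acceleration from teacher probabilities survives a hidden state?}
\end{center}

We answer it for all three protocols of \citet{zz}. The teacher has $K$ states and serves $n$ independent sessions of $m$ samples each, keeping one state throughout a session. As in their work, a student $\hat\pi$ is judged by
\[
\TV(\hat\pi,\pi^\star|\rho):=\sum_{s\in\cS}\rho(s)\,\TV\big(\hat\pi(\cdot|s),\pi^\star(\cdot|s)\big),
\]
where $\rho$ is the input distribution and $\pi^\star(\cdot|s)$ is the law of the teacher's label given $s$. Their model is the case $K=1$.

\subsection{Main Contributions and Clarifications}

Table~\ref{tab:main} collects the results. Every rate with privileged information has the form
\begin{equation}\label{eq:Phi}
\Phi_\kappa(D):=\min\left\{1,\ \frac1{\sqrt n}+\frac{D}{mn}+\frac1m\Big(\frac Dn\Big)^{\kappa}\right\}.
\end{equation}
The term $1/\sqrt n$ reflects the fluctuation of the state frequencies, and $D/(mn)$ is the rate of \citet{zz} for $mn$ samples. The last term is the price of not knowing which states can produce which report. Our main task is to find its exponent.

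\begin{table}[htbp]
\centering
\caption{Minimax rates for $K\ge2$ hidden states and $A\ge K+2$ labels, up to factors depending only on $K$. The last column treats $m$ as fixed and $\epsilon$ as small. \textsf{Partial SLs} (partial soft labels) are the probabilities of the sampled labels.}
\label{tab:main}
\medskip
\begin{tabular}{llll}
\toprule
Transfer via & Regime & Minimax risk & Sessions for risk $\epsilon$\\
\midrule
\textsf{Hard Labels} (Section~\ref{sec:hard}) & all $m$ & $\min\{1,\frac1{\sqrt n}+\sqrt{\frac{SA}{mn}}\}$ & $SA\,\epsilon^{-2}$\\
\midrule
\textsf{Partial SLs} (Section~\ref{sec:ptl}) & $m<K$ & $\Phi_{1/2}(SA)$ & $SA\,\epsilon^{-2}$\\
 & $m\ge K$ & $\Phi_{K/(2K-1)}(SA)$ & $\epsilon^{-2}+SA\,\epsilon^{-(2-1/K)}$\\
\midrule
\textsf{Soft Labels} (Section~\ref{sec:soft}) & $m=1$ & $\Phi_{1/2}(S)$ & $S\epsilon^{-2}$\\
 & $m\ge2$, $K=2$ & $\Phi_{3/4}(S)$ & $\epsilon^{-2}+S\epsilon^{-4/3}$\\
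 & $m\ge2$, $K\ge3$ & $\Phi_{2/3}(S)$ & $\epsilon^{-2}+S\epsilon^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

Three phenomena have no counterpart at $K=1$. First, there is a threshold in the session length: partial soft labels are no better than hard labels in the worst case until $m$ reaches $K$. From there on the exponent is $2-1/K$, and the term that carries it dominates whenever $\epsilon\ge(SA)^{-K}$. Second, partial and complete soft labels differ in their exponents as well as by the factor $A$. Third, normalization matters. \citet[Appendix~D]{zz} leave the analysis of unnormalized logits open. We show that these lose nothing for $K=1$, but for $K\ge2$ and fixed $m$ they lose the entire acceleration (Theorem~\ref{thm:raw}).

The lower bounds hold even if the student knows $\rho$ and the weights of the states. The upper bounds use neither, and they need no minimum weight and no separation between states. The exponents for $m\ge2$ arise because different states may agree on part of their tables. For teachers without such \emph{ties} we prove the faster rate $\Phi_1$ once $m\ge2$, whereas the failure at $m=1$ occurs even without ties. Our results are statistical: the optimal learner uses exhaustive search, and we do not optimize the dependence on $K$.

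\subsection{Related Works on Revealed Probabilities and Grouped Samples}

Samples annotated with their probabilities were studied for testing and property estimation by \citet{cr} and \citet{os}. The fast rates of \citet{zz} rest on missing-mass arguments related to those of \citet{raj}, and we use such an argument for the term $D/(mn)$. \citet{jf} recently obtained $1/n$ rates in parametric families from deterministic quality labels, and showed that regular estimators keep the $1/\sqrt n$ rate when the labels are stochastic. In these fast-rate results, the annotation is a deterministic function of the visible sample. \citet{menon} and \citet{dao} analyze teachers whose probabilities differ from the Bayes probabilities, but bound the classification risk of particular students. To our knowledge, the hidden-state problem has not been studied, and the best bounds available for it from earlier techniques are those of empirical averaging, with exponent $\kappa=1/2$.

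Sessions are grouped samples from a mixture. \citet{rss} and \citet{vs} show that groups of size $2K-1$ are necessary and sufficient to identify $K$ arbitrary components. Our threshold $m=K$ is of a different kind: the mean of the mixture is identifiable from groups of size one, and it is the rate that changes. \citet{hkkv} recover low-rank bigram matrices from linearly many samples, learning structure from one batch and projecting the counts of another onto it. Our learner has the same outline. The idea of singling out one component by a few observed coordinates also appears in the partial identification method of \citet{wy}.

\section{Preliminaries}

\paragraph{Notation.} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $K$. We write $[K]=\{1,\dots,K\}$, $\Delta(\cdot)$ for the probability simplex, and $\Delta(\cA|\cS)$ for the set of policies. For a vector $w$ and an index set $J$, let $w(J)=\sum_{j\in J}w_j$. For distributions on a finite set, $\TV(P,Q)=\frac12\|P-Q\|_1$ and $\Hel(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard facts that $\TV^2\le\Hel\le2\,\TV$, that $\Hel$ is subadditive over products, and that it does not increase under randomized maps.

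\subsection{Common Setup}

Unless stated otherwise, $K\ge2$ and $A\ge2$. A teacher consists of weights $w\in\Delta([K])$ and policies $\pi_1,\dots,\pi_K\in\Delta(\cA|\cS)$. In a session, a state $z\sim w$ is drawn and concealed, and then $m$ pairs $(s,a)$ are drawn independently from $\rho\times\pi_z$. Each pair reaches the student as
\[
\underbrace{(s,a)}_{\textsf{Hard Labels}},\qquad
\underbrace{(s,a,\pi_z(a|s))}_{\textsf{Partial SLs}},\qquad\text{or}\qquad
\underbrace{(s,a,\pi_z(\cdot|s))}_{\textsf{Soft Labels}}.
\]
The student receives $n$ independent sessions and knows which samples belong to the same session.

\subsection{Quantity of Interest}

Each pair has marginal law $\rho\times\pi^\star$, where $\pi^\star:=\sum_jw_j\pi_j$. We study
\[
\inf_{\hat\pi}\ \sup_{\rho,w,\pi_1,\dots,\pi_K}\ \EE\,\TV(\hat\pi,\pi^\star|\rho),
\]
where the infimum runs over all possibly randomized learners. We denote this minimax risk by $\Risk{hrd}$, $\Risk{ptl}$ and $\Risk{sft}$ under the three protocols. Lower bounds are proved in Appendix~\ref{app:lb} and upper bounds in Appendix~\ref{app:ub}.

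\section{Transfer via \textsf{Hard Labels}}\label{sec:hard}

The first protocol is our baseline, and its analysis is routine.

\begin{theorem}\label{thm:hard}
For all $n,m,S\ge1$,
\[
\Risk{hrd}\asymp\min\left\{1,\ \frac1{\sqrt n}+\sqrt{\frac{SA}{mn}}\right\},
\]
and the empirical conditional frequencies attain this rate.
\end{theorem}

\section{Transfer via \textsf{Partial SLs}}\label{sec:ptl}

Let $\kp=1/2$ if $m<K$, and $\kp=K/(2K-1)$ if $m\ge K$.

\subsection{Curse of the Hidden State}

\begin{theorem}\label{thm:lbptl}
For all $n,m,S\ge1$ and $A\ge K+2$,
\[
\Risk{ptl}\gtrsim\Phi_{\kp}(SA).
\]
\end{theorem}

The hard teacher has $K-1$ common states and one rare state of weight $\gamma$. For each of about $SA$ input-label pairs, the student must decide whether the rare state uses it. All states that use a pair report the same number, so the report does not settle the matter. Suppose these pairs occur about $t\le1$ times per session in total. Their frequencies provide information of order $t\gamma^2$ per session. The only other evidence is a session that rules out every common state. We arrange for this to take $K-1$ further samples, one for each common state, so that it has probability about $\gamma t^K$ and is impossible if $m<K$. Setting $t\gamma^2\asymp\gamma t^K\asymp SA/n$ leaves an error of order $\gamma t/m$, which is the last term of \eqref{eq:Phi}.

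Call a teacher \emph{tie-free} if no two distinct states can produce the same data point. For $m=1$ the hardness does not depend on ties.

\begin{proposition}\label{prop:onebit}
If $m=1$, then $\Risk{ptl}\gtrsim\min\{1,\sqrt{SA/n}\}$ for every $A\ge2$, even if the teacher is known to be tie-free and to have two states.
\end{proposition}

\subsection{Failure of Logit Matching and of Unnormalized Logits}

The optimal learner for $K=1$ minimizes the squared error between its log-probabilities and the reported ones \citep{zz}. A hidden state makes it inconsistent. Take one input, two labels, and two deterministic states that give different labels. Every report equals $1$, so the loss of the student $(q,1-q)$, suitably scaled, tends to $w_1\log^2q+w_2\log^2(1-q)$. This function is strictly convex, and its derivative at $q=w_1$ is $2\log(w_1/w_2)$, which vanishes only for equal weights.

A second obstacle affects all learners. Suppose the report is the \emph{raw logit} $\log\pi_z(a|s)+\lambda_z(s)$, where the offsets $\lambda_j(s)$ are fixed but unknown, and let $\Risk{raw}$ be the minimax risk. For $K=1$ the offsets are harmless. A softmax over the labels seen at $s$ returns $\pi^\star(\cdot|s)$ conditioned on those labels. Its error is at most the $\rho\times\pi^\star$-mass of the unseen pairs, whose expectation is at most $SA/(mn)$. With two states the situation changes.

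\begin{theorem}\label{thm:raw}
For all $n,m,S\ge1$ and $A\ge3$,
\[
\Risk{raw}\gtrsim\frac1m\min\left\{1,\sqrt{\frac{SA}{n}}\right\}.
\]
\end{theorem}

Thus, for fixed $m$, raw logits have the rate of hard labels. A faster learner must exploit the fact that the reports of each state sum to one.

\subsection{Cluster-then-Count}\label{sec:learner}

We describe the learner in terms that will also cover complete soft labels. An \emph{item} is a possible data point $x=(s,a,p)$. It has an input $s_x=s$, a value $v(x)=p$, and a direction $e_x\in\Delta(\cA)$, the point mass at $a$. For a set $V$ of items, let $v(V|s)$ be the total value of its items with input $s$.

In the analysis we discard inputs with $\rho(s)=0$. Let $U_j$ be the set of items that state $j$ can produce, let $X=\bigcup_jU_j$, and let $\mu(x)=\rho(s_x)v(x)$. With $D=SA$,
\begin{equation}\label{eq:norm}
|U_j|\le D,\qquad v(U_j|s)=1\ \text{ for all }s,\qquad\mu(U_j)=1.
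\end{equation}
In state $j$, items are drawn from the restriction of $\mu$ to $U_j$. The \emph{type} of an item is $J(x)=\{j:x\in U_j\}$. Writing $f(x)=w(J(x))$, we have
\begin{equation}\label{eq:rep}
\pi^\star(\cdot|s)=\sum_{x\in X:\,s_x=s}f(x)\,v(x)\,e_x.
\end{equation}
Since $f$ takes at most $2^K$ values, it can be estimated cheaply once the items are grouped by type. The types cannot be recovered in general, but it suffices to separate two types to the extent that their weights differ.

The learner $\hat\pi_k$ has an integer parameter $2\le k\le m$. It uses three disjoint batches of $n_0=\lfloor n/3\rfloor$ sessions, and outputs any policy if $n<3$. Put $R=2^K$, and define the set of \emph{scales} $\cB=\{1,R,R^2,\dots\}\cap[1,m/k]$.

\begin{enumerate}
\item \textbf{Collect.} Let $X_0$ be the set of items seen in the first batch.

\item \textbf{Cluster.} In the second batch, replace each item $x\notin X_0$ by a blank $\bot_{s_x}$ that records only its input. A \emph{candidate} is a tuple $(u,V_1,\dots,V_K)$, where $u\in\Delta([K])$ has entries in $n_0^{-1}\mathbb Z$, and $V_j\subseteq X_0$ satisfies $v(V_j|s)\le1$ for all $s$. Put
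\[
q_V(x)=v(x)\ind\{x\in V\},\qquad q_V(\bot_s)=1-v(V|s).
\]
For each $b\in\cB$, cut $\lfloor m/(kb)\rfloor$ disjoint strings of length $kb$ out of each session, and fit a candidate that maximizes
\begin{equation}\label{eq:lik}
\prod_{\text{strings }(x_1,\dots,x_{kb})}\ \sum_{j=1}^Ku_j\prod_{i=1}^{kb}q_{V_j}(x_i).
\end{equation}
Let $\cC$ be the partition of $X_0$ generated by all the fitted sets at all scales, together with the set of items that share their input with another item of $X_0$.

\item \textbf{Count.} For $C\in\cC$, let $\hat p(C)$ and $\hat\mu(C)$ be the averages of $\ind\{x\in C\}$ and of $v(C|s_x)$ over the $mn_0$ items $x$ of the third batch. On $C$, set $\hat f=\hat f_C:=\min\{1,\hat p(C)/\hat\mu(C)\}$, with $0/0=0$. Outside $X_0$, set $\hat f=0$. Substitute $\hat f$ for $f$ in \eqref{eq:rep}, and output for each $s$ an $\ell_1$-nearest point of $\Delta(\cA)$.
\end{enumerate}

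\begin{theorem}\label{thm:ubptl}
If $m\ge K$, then for every $\rho$ and every teacher,
\[
\EE\,\TV(\hat\pi_K,\pi^\star|\rho)\lesssim\Phi_{K/(2K-1)}(SA).
\]
If $m\ge2$ and the teacher is tie-free, then $\EE\,\TV(\hat\pi_2,\pi^\star|\rho)\lesssim\Phi_1(SA)$.
\end{theorem}

For $m<K$, Theorem~\ref{thm:hard} already gives the rate $\Phi_{1/2}(SA)$. Hence Theorem~\ref{thm:lbptl} is tight for every $m$.

Normalization enters through the identity $\mu(U_j\setminus U_i)=\mu(U_i\setminus U_j)$. If state $j$ avoids items that state $i$ uses, it must put the same mass on items that state $i$ avoids. Each of the latter is a \emph{witness} that a session does not come from state $i$. Thus $K-1$ witnesses always suffice, which is the number that the lower bound forces.

\begin{remark}
Appending $z$ to every item makes the sets $U_j$ disjoint. The proof of the tie-free bound therefore also gives the rate $\Phi_1(SA)$ when the states are revealed and $m\ge2$. The slower exponents are caused by concealing the state, and not merely by mixing several policies.
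\end{remark}

\section{Transfer via \textsf{Soft Labels}}\label{sec:soft}

Let $\ks=1/2$ if $m=1$. For $m\ge2$, let $\ks=3/4$ if $K=2$ and $\ks=2/3$ if $K\ge3$.

\subsection{Hardness of Linking Inputs}

A complete soft label reveals a row of one policy. It does not reveal which rows at different inputs belong to the same policy.

\begin{theorem}\label{thm:lbsft}
For all $n,m,S\ge1$ and $A\ge2$, we have $\Risk{sft}\gtrsim\Phi_{\ks}(S)$.
\end{theorem}

\subsection{One Witness Suffices}

We now drop the sampled label and let an item be $x=(s,p)$ with $p=\pi_z(\cdot|s)$. Put $v(x)=1$, $e_x=p$ and $D=S$. Then \eqref{eq:norm} and \eqref{eq:rep} still hold, so the learner of Section~\ref{sec:learner} applies unchanged.

\begin{theorem}\label{thm:ubsft}
If $m\ge2$, then for every $\rho$ and every teacher,
\[
\EE\,\TV(\hat\pi_2,\pi^\star|\rho)\lesssim\Phi_{\ks}(S),
\]
and the bound improves to $\Phi_1(S)$ for tie-free teachers. If $m=1$, averaging the soft labels received at each input has risk $\lesssim\Phi_{1/2}(S)$.
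\end{theorem}

The exponent stops deteriorating at $K=3$. When a group of states agrees at an input and another state differs there, one complete soft label of the latter rules out the whole group.

\section{Conclusion}

We have determined the minimax rates of knowledge transfer from a teacher with finitely many hidden states. The $1/n$ rates of \citet{zz} do not survive a single hidden bit, even apart from the dimension-free term $1/\sqrt n$. What remains of the acceleration is governed by the number of samples needed to rule out competing states. Some questions are left open.

\begin{itemize}
\item We maximize \eqref{eq:lik} by exhaustive search. It is unclear whether a polynomial-time student can attain the same exponents.
\item Our constants depend on $K$, and Theorem~\ref{thm:lbptl} assumes $A\ge K+2$. Some such assumption is needed, because partial and complete soft labels coincide for $A=2$. The rates for growing $K$, and for $3\le A\le K+1$, remain to be found.
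\end{itemize}

\appendix

\section{Information-Theoretic Arguments}\label{app:lb}

\subsection{Common Reductions}

All lower bounds use the following form of Assouad's lemma \citep{yu}. States and labels that a construction does not mention receive zero weight.

\begin{lemma}\label{lem:assouad}
Consider teachers indexed by $\tau\in\{\pm1\}^d$, with a common $\rho$. Suppose there are distinct pairs $(s_i,a_i)$, $i\in[d]$, such that $\rho(s_i)\pi^\star_\tau(a_i|s_i)$ depends only on $\tau_i$, and its two values differ by $\eta$. Suppose also that the laws of one session satisfy $\Hel(P_\tau,P_{\tau'})\le1/(4n)$ whenever $\tau$ and $\tau'$ differ in one coordinate. Then every learner has risk at least $d\eta/8$ for some $\tau$.
\end{lemma}

\begin{proof}
The loss is at least $\frac12\sum_i\rho(s_i)|\hat\pi(a_i|s_i)-\pi^\star_\tau(a_i|s_i)|$. If $\tau$ and $\tau'$ differ only in coordinate $i$, then $\TV(P_\tau^{\otimes n},P_{\tau'}^{\otimes n})\le1/2$. By the triangle inequality, the expectations of the $i$th summand under $\tau$ and $\tau'$ add up to at least $\eta/2$. Averaging over $\tau$ proves the claim.
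\end{proof}

Below, $\Hel$ without arguments refers to one session under two such neighboring teachers. For $\gamma\in[0,1]$, random signs with means $\gamma$ and $-\gamma$ have squared Hellinger distance
\begin{equation}\label{eq:bit}
2\big(1-\sqrt{1-\gamma^2}\big)\le2\gamma^2.
\end{equation}

\begin{lemma}\label{lem:floor}
$\Risk{hrd}\ge\Risk{ptl}\ge\Risk{sft}\gtrsim1/\sqrt n$.
\end{lemma}

\begin{proof}
The first two inequalities hold because each protocol determines the previous one. Let $\rho$ be a point mass, name two labels $\pm1$, and let $\tau\in\{\pm1\}$. State $1$ has weight $(1+\gamma)/2$ and always answers $\tau$. State $2$ has weight $(1-\gamma)/2$ and always answers $-\tau$. A session is determined by one sign of mean $\gamma\tau$. Apply \eqref{eq:bit} and Lemma~\ref{lem:assouad} with $d=1$ and $\eta=\gamma=1/\sqrt{8n}$.
\end{proof}

In the next three subsections, $\rho$ is uniform, the labels include $L$ pairs $c_l^{+},c_l^{-}$ with $l\in[L]$, and $\tau=(\tau_{s,l})$ has $d=SL$ coordinates. Lemma~\ref{lem:assouad} is applied to the pairs $(s,c_l^+)$.

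\subsection{Proof of Theorem~\ref{thm:lbptl}}

\begin{proof}
Let $L=\lfloor(A-K)/2\rfloor\ge1$, so that $d\asymp SA$. Besides the paired labels, we use labels $y_1,\dots,y_{K-1}$ and $o$. Fix $\delta\in(0,1/K]$ and $\gamma\in(0,1/2]$, and put $t=m\delta$. At input $s$, the states assign the following probabilities.
\[
\begin{array}{c|c|cccc}
\text{state}&\text{weight}&c_l^{\tau_{s,l}}&c_l^{-\tau_{s,l}}&y_h&o\\\hline
i<K&(1-\gamma)/(K-1)&\delta/L&\delta/L&\delta\,\ind\{h\ne i\}&1-K\delta\\
K&\gamma&\delta/L&0&\delta&1-K\delta
\end{array}
\]
Each row defines a probability distribution. All nonzero probabilities of a label coincide, so the report is a function of the label that does not depend on $\tau$. The separation is $\eta=\gamma\delta/d$. Lemma~\ref{lem:assouad} therefore gives the lower bound $\gamma\delta/8$ whenever $\Hel\le1/(4n)$.

\paragraph{Bounding $\Hel$.} Let $\mu(s,a)$ be $1/S$ times the report of label $a$. A session $\mathbf x\in(\cS\times\cA)^m$ has probability
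\[
P_\tau(\mathbf x)=\mu^{\otimes m}(\mathbf x)\Big(g(\mathbf x)+\gamma\,\ind\{\text{state $K$ can produce $\mathbf x$ under $\tau$}\}\Big).
\]
Here $g(\mathbf x)$ is the total weight of the states $i<K$ for which $y_i$ does not occur in $\mathbf x$.

Let $\tau$ and $\tau'$ differ at $(s,l)$. Their session laws differ only on sessions that state $K$ can produce under exactly one of them. By symmetry, $\Hel$ is twice the contribution of the sessions that state $K$ can produce under $\tau$ and that contain $(s,c_l^{\tau_{s,l}})$. Each contributes $\mu^{\otimes m}(\mathbf x)(\sqrt{g+\gamma}-\sqrt g)^2$, and $\mu^{\otimes m}(\mathbf x)$ is its probability given state $K$. These sessions have total $\mu^{\otimes m}$-mass at most $t/d$. There are two kinds.
\begin{itemize}
\item If some $y_i$ is absent, then $g\ge1/(2K)$, and $(\sqrt{g+\gamma}-\sqrt g)^2\le\gamma^2/(4g)\le K\gamma^2/2$.
\item If every $y_i$ is present, then $g=0$ and the squared difference is $\gamma$. Such a session needs $K$ distinct positions, so it does not exist if $m<K$. Otherwise, a union bound over the positions bounds the mass of these sessions by $(t/d)\,t^{K-1}$.
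\end{itemize}
Consequently,
\begin{equation}\label{eq:Hptl}
\Hel\le\frac td\Big(K\gamma^2+2\gamma\min\{1,t\}^{K-1}\ind\{m\ge K\}\Big).
\end{equation}

\paragraph{Choosing the parameters.} Let $\theta=d/(4(K+2)n)\asymp SA/n$. In each of the following cases, \eqref{eq:Hptl} is at most $(K+2)\theta/d=1/(4n)$.
\begin{itemize}
\item If $m<K$, take $\delta=1/K$ and $\gamma=\min\{1/2,\sqrt\theta\}$. Then $\gamma\delta\gtrsim\min\{1,\sqrt\theta\}\asymp\Phi_{1/2}(SA)$.
\item If $m\ge K$ and $\theta\le1$, take $t=\theta^{1/(2K-1)}$ and $\gamma=t^{K-1}/2$. Then $\delta=t/m\le1/K$, and $\gamma\delta=\theta^{K/(2K-1)}/(2m)$.
\item If $m\ge K$ and $\theta>1$, take $\delta=\min\{1/K,\theta/m\}$ and $\gamma=1/2$. Then $\gamma\delta\gtrsim\min\{1,\theta/m\}$.
\end{itemize}
In the last two cases, $\gamma\delta\gtrsim\min\{1,(\theta+\theta^{\kp})/m\}$. Lemma~\ref{lem:floor} supplies the remaining term $1/\sqrt n$.
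\end{proof}

\subsection{Proofs of the Lower Bound in Theorem~\ref{thm:hard} and of Proposition~\ref{prop:onebit}}

\begin{proof}
Let $L=\lfloor A/2\rfloor$. For hard labels we use the construction of \citet{pan}, as do \citet{zz}. All states have the policy $\pi(c_l^\pm|s)=(1\pm\gamma\tau_{s,l})/(2L)$. Then $\eta=\gamma/d$, and \eqref{eq:bit} gives $\Hel\le2m\gamma^2/d$. Take $\gamma=\min\{1,\sqrt{d/(8mn)}\}$ in Lemma~\ref{lem:assouad}, and combine the result with Lemma~\ref{lem:floor}.

For Proposition~\ref{prop:onebit}, give two states the weights $(1+\gamma)/2$ and $(1-\gamma)/2$, and let
\[
\pi_1(c_l^\pm|s)=\frac{2\pm\tau_{s,l}}{4L},\qquad\pi_2(c_l^\pm|s)=\frac{2\mp\tau_{s,l}}{4L}.
\]
This teacher is tie-free, and $\eta=\gamma/(2d)$. The index $(s,l)$ of a sample is uniform and independent of the state. Let $\xi=\tau_{s,l}$ in state $1$ and $\xi=-\tau_{s,l}$ in state $2$. Given $(s,l)$, the sign $\xi$ has mean $\gamma\tau_{s,l}$. Given $(s,l,\xi)$, the law of the data point does not depend on $\tau$. Thus $\Hel\le2\gamma^2/d$ by \eqref{eq:bit}. Take $\gamma=\min\{1/2,\sqrt{d/(8n)}\}$.
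\end{proof}

\subsection{Proof of Theorem~\ref{thm:raw}}

\begin{proof}
Let $L=\lfloor(A-1)/2\rfloor$, $\delta=1/(2m)$ and $\gamma=\min\{1/2,\sqrt{d/(8n)}\}$. State $1$ has weight $1-\gamma$. It gives probability $\delta/L$ to each paired label and $1-2\delta$ to one further label. State $2$ has weight $\gamma$, and $\pi_2(\cdot|s)$ is $\pi_1(\cdot|s)$ conditioned on avoiding the labels $c_l^{-\tau_{s,l}}$, $l\in[L]$. With offsets $\lambda_1=0$ and $\lambda_2=\log(1-\delta)$, both states report $\log\pi_1(a|s)$.

Let $P_1$ be the law of a session in state $1$. Then
\[
P_\tau(\mathbf x)=P_1(\mathbf x)\Big(1-\gamma+\gamma(1-\delta)^{-m}\ind\{\text{state $2$ can produce $\mathbf x$ under $\tau$}\}\Big),
\]
and $(1-\delta)^{-m}\le2$. Flipping $\tau_{s,l}$ affects only sessions that contain $(s,c_l^+)$ or $(s,c_l^-)$. These have $P_1$-mass at most $2m\delta/d=1/d$. Hence
\[
\Hel\le\frac1d\cdot\frac{(2\gamma)^2}{4(1-\gamma)}\le\frac{2\gamma^2}{d}\le\frac1{4n}.
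\]
Since $\eta\ge\gamma\delta/d$, Lemma~\ref{lem:assouad} gives the lower bound $\gamma/(16m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbsft}}

\begin{proof}
For $S=1$ we have $\Phi_{\ks}(1)\asymp1/\sqrt n$, and Lemma~\ref{lem:floor} suffices. Otherwise, call $d=S-1$ of the inputs \emph{active} and give each of them mass $\delta/d$, where $\delta\in(0,1]$. Put $t=m\delta$. All states are deterministic with labels $\pm1$, so each soft label is determined by the sampled label. At the remaining input, all states answer $+1$. For $\gamma\in(0,1]$ we use two families, specified by the answers at an active input $s$.
\begin{itemize}
\item \emph{Family I.} Two states of weights $\frac{1+\gamma}2$ and $\frac{1-\gamma}2$ answer $\tau_s$ and $-\tau_s$.
\item \emph{Family II}, for $K\ge3$. Three states of weights $\frac{1-\gamma}2$, $\frac{1-\gamma}2$ and $\gamma$ answer $+1$, $-1$ and $\tau_s$.
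\end{itemize}
In both families the label at $s$ has mean $\gamma\tau_s$, so $\eta=\gamma\delta/d$.

Flip $\tau_s$. The law of the inputs of a session does not change, so $\Hel$ is the average of its conditional values given the inputs. If $s$ is absent, the conditional value is $0$. If $s$ is the only active input present, possibly repeated, the session reveals one sign and the value is at most $2\gamma^2$ by \eqref{eq:bit}. This event has probability at most $t/d$. The event that $s$ and a different active input are both present has probability at most $(t/d)\min\{1,t\}\ind\{m\ge2\}$. On it, the value is at most $2$ in Family~I. It is at most $2\gamma$ in Family~II, where only a state of weight $\gamma$ changes. Thus
\[
\Hel_{\rm I}\le\frac{2t}d\big(\gamma^2+\min\{1,t\}\ind\{m\ge2\}\big),\qquad
\Hel_{\rm II}\le\frac{2t}d\big(\gamma^2+\gamma t\big).
\]
Let $\theta=d/(16n)\asymp S/n$. Each row below has $t\le m$ and $\Hel\le4\theta/d=1/(4n)$.
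\[
\begin{array}{l|c|c|c|c}
\text{case}&\text{family}&t&\gamma&\gamma\delta\\\hline
m=1,\ \theta\le1&\rm I&1&\theta^{1/2}&\theta^{1/2}\\
m\ge2,\ \theta\le1,\ K=2&\rm I&\theta^{1/2}&\theta^{1/4}&\theta^{3/4}/m\\
m\ge2,\ \theta\le1,\ K\ge3&\rm II&\theta^{1/3}&\theta^{1/3}&\theta^{2/3}/m\\
\theta>1&\rm I&\min\{m,\theta\}&1&\min\{1,\theta/m\}
\end{array}
\]
In every row, $\gamma\delta\gtrsim\min\{1,(\theta+\theta^{\ks})/m\}$. Lemmas~\ref{lem:assouad} and~\ref{lem:floor} complete the proof.
\end{proof}

\section{Arguments for Specific Learners}\label{app:ub}

\subsection{Empirical Averages}

We first prove the upper bound in Theorem~\ref{thm:hard} and the case $m=1$ of Theorem~\ref{thm:ubsft}.

\begin{proof}
Let $p$ be the law of a pair $(s,y)$, and let $\hat p$ be its empirical law, with input marginal $\hat\rho$. Summing
\[
\rho(s)|\hat p(y|s)-p(y|s)|\le|\rho(s)-\hat\rho(s)|\,\hat p(y|s)+|\hat p(s,y)-p(s,y)|
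\]
over $(s,y)$ shows that the conditional laws are within $\|\hat p-p\|_1$ in $\TV(\cdot,\cdot|\rho)$, whatever is predicted at unseen inputs.

For hard labels, take $y=a$ and apply Lemma~\ref{lem:pool} with $N=SA$. For soft labels, take $y=\pi_z(\cdot|s)$ and $N=KS$. The conditional means of $y$ under $\hat p$ and $p$ are the student and $\pi^\star$, and passing to these means does not increase total variation.
\end{proof}

\subsection{Setup for Cluster-then-Count}

The remaining claims of Theorems~\ref{thm:ubptl} and~\ref{thm:ubsft} say that $\hat\pi_k$ has risk $\lesssim\Phi_\kappa(D)$ in four cases.
\begin{center}
\begin{tabular}{llcc}
\toprule
Case & Data & $k$ & $\kappa$\\
\midrule
(P) & partial soft labels & $K$ & $k/(2k-1)$\\
(S3) & soft labels, $K\ge3$ & $2$ & $k/(2k-1)$\\
(S2) & soft labels, $K=2$ & $2$ & $3/4$\\
(F) & either protocol, tie-free teacher & $2$ & $1$\\
\bottomrule
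\end{tabular}
\end{center}
We treat them together. The loss is at most $1$, so we may assume $n\ge3$, and then $n_0\asymp n$.

Let $\bar w$ be the empirical distribution of the hidden states in the second batch. Define the missing masses
\[
M=\sum_jw_j\,\mu(U_j\setminus X_0),\qquad\bar M=\sum_j\bar w_j\,\mu(U_j\setminus X_0).
\]
Since the batches are independent, Lemma~\ref{lem:missing} gives
\begin{equation}\label{eq:M}
\EE\bar M=\EE M\lesssim\frac1n+\frac D{mn}.
\end{equation}

Let $\nu_V$ be the distribution on $X_0\cup\{\bot_s:s\in\cS\}$ that gives a symbol $x$ with input $s$ the probability $\rho(s)q_V(x)$. At scale $b$, a candidate defines the law $\sum_ju_j\nu_{V_j}^{\otimes kb}$ on strings. Let $Q_b$ be the law of the fitted candidate. Let $P_b$ be the law of the candidate $(\bar w,U_1\cap X_0,\dots,U_K\cap X_0)$. The number of strings at scale $b$ is
\begin{equation}\label{eq:Nb}
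N_b=n_0\Big\lfloor\frac m{kb}\Big\rfloor\ge\max\Big\{n_0,\ \frac{n_0m}{2kb}\Big\}.
\end{equation}

\begin{lemma}\label{lem:fit}
Let $T=n_0^{-1}\max_{b\in\cB}N_b\,\Hel(P_b,Q_b)$. Then $\EE T\lesssim(D+\log(2mn))/n$.
\end{lemma}

\begin{proof}
Condition on the first batch and on the hidden states of the second. The strings at a given scale are then independent, and a string from state $j$ has law $\nu_{U_j\cap X_0}^{\otimes kb}$. Their average law is exactly $P_b$. The factors $\rho(s)$ are common to all candidates, so a maximizer of \eqref{eq:lik} has likelihood at least that of $P_b$.

Since $|X_0|\le KD$, there are at most $Z=m(n_0+1)^K2^{K^2D}$ pairs of a scale and a candidate. Lemma~\ref{lem:mle} and a union bound give $\PP(n_0T>r)\le Ze^{-r/2}$ for all $r>0$. Integrating, $\EE[n_0T]\le2\log Z+2$.
\end{proof}

\subsection{The Cost of Confusing Two Types}

The statements in this subsection hold for every realization of the first two batches.

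\begin{lemma}[Witnesses]\label{lem:wit}
Let $F$ be a nonempty set of items of type $J'$, and let $j\notin J'$. There are sets $W_1,\dots,W_r\subseteq U_j$ with $r\le k-1$ and $\mu(W_h)\ge\mu(F)$ for all $h$, such that each $U_i$ with $i\in J'$ is disjoint from some $W_h$. In case \textup{(F)}, one may take $r=1$ and $W_1=U_j$.
\end{lemma}

\begin{proof}
In case (P), take the sets $U_j\setminus U_i$ for $i\in J'$. There are at most $K-1$ of them. By \eqref{eq:norm}, $\mu(U_j\setminus U_i)=\mu(U_i\setminus U_j)\ge\mu(F)$.

In cases (S3) and (S2), each state has exactly one item at each input $s$, and its mass is $\rho(s)$. Let $W_1$ consist of the items of state $j$ at the inputs of $F$. Then $\mu(W_1)=\mu(F)$. At each such input, every state in $J'$ produces the item of $F$, and state $j$ produces a different one. So $W_1$ is disjoint from all $U_i$ with $i\in J'$.

In case (F), the sets $U_1,\dots,U_K$ are disjoint, and $\mu(U_j)=1\ge\mu(F)$.
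\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $J,J'$ be types with $\gamma:=\bar w(J)-\bar w(J')>0$, and let $j\in J\setminus J'$. Let $b\in\cB$ and $\delta>0$ satisfy $t:=b\delta\le1$. Suppose $E,F\subseteq X_0$ consist of items of types $J$ and $J'$, respectively, and $\mu(E),\mu(F)\ge\delta$. Suppose also that each set fitted at scale $b$ either contains $E\cup F$ or is disjoint from it. Then
\begin{equation}\label{eq:sep1}
\Hel(P_b,Q_b)\ge t\gamma^2/16.
\end{equation}
If moreover $\mu(U_j\setminus X_0)\le\delta/2$, then
\begin{equation}\label{eq:sep2}
\Hel(P_b,Q_b)\ge\bar w_j\,(t/4)^k,
\end{equation}
and in case \textup{(F)} also $\Hel(P_b,Q_b)\ge\bar w_jt/8$.
\end{lemma}

\begin{proof}
Split a string into $k$ blocks of length $b$, and mark the positions of the first block independently. An item of $E$ gets the mark $+$ with probability $\delta/\mu(E)$. An item of $F$ gets the mark $-$ with probability $\delta/\mu(F)$. Nothing else is marked. Let $\sigma$ be the first mark, or $0$ if there is none.

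Under each component of $Q_b$, a position receives the two marks with equal probability, either $\delta$ or $0$. The positions are independent within a component. Hence $Q_b(\sigma=+,G)=Q_b(\sigma=-,G)$ for every event $G$ determined by the other blocks. Data processing and the inequality $a^2+a'^2\ge(a-a')^2/2$ yield
\begin{equation}\label{eq:sym}
\Hel(P_b,Q_b)\ge\frac12\Big(\sqrt{P_b(\sigma=+,G)}-\sqrt{P_b(\sigma=-,G)}\Big)^2.
\end{equation}

Under component $i$ of $P_b$, a position receives $+$ with probability $\delta\ind\{i\in J\}$ and $-$ with probability $\delta\ind\{i\in J'\}$. Let $\alpha=1-(1-\delta)^b\ge t/2$. The probabilities of $\sigma=+$ and $\sigma=-$ are $(\alpha,0)$ for $i\in J\setminus J'$, and $(0,\alpha)$ for $i\in J'\setminus J$. For every other $i$, they are equal and at most $\alpha$. Thus $P_b(\sigma=+)-P_b(\sigma=-)=\alpha\gamma$, and both terms are at most $\alpha$. Taking $G$ to be the sure event in \eqref{eq:sym} gives
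\[
\Hel(P_b,Q_b)\ge\frac12\cdot\frac{(\alpha\gamma)^2}{4\alpha}\ge\frac{t\gamma^2}{16}.
\]

For \eqref{eq:sep2}, take the sets of Lemma~\ref{lem:wit}. Let $G$ be the event that block $h+1$ contains an item of $W_h\cap X_0$ for every $h\le r$. The mark $-$ can occur only under a component $i\in J'$, and under such a component $G$ is impossible. So $P_b(\sigma=-,G)=0$.

On the other hand, $\mu(W_h\cap X_0)\ge\delta/2$. Under component $j$, the event $G$ therefore has probability at least $(1-(1-\delta/2)^b)^r\ge(t/4)^{k-1}$, and it is independent of $\sigma$. Hence $P_b(\sigma=+,G)\ge\bar w_j(t/2)(t/4)^{k-1}$, and \eqref{eq:sym} gives \eqref{eq:sep2}. In case (F), $\mu(W_1\cap X_0)\ge1/2$, so the factor $(t/4)^{k-1}$ can be replaced by $1/2$.
\end{proof}

Let $X_J$ be the set of items of type $J$. We measure how much the partition $\cC$ confuses two types by
\[
\Xi(J,J')=\sum_{C\in\cC}\min\big\{\mu(C\cap X_J),\ \mu(C\cap X_{J'})\big\}\le1.
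\]

\begin{lemma}[Confusion]\label{lem:conf}
For all types $J$ and $J'$,
\[
|\bar w(J)-\bar w(J')|\ \Xi(J,J')\lesssim\bar M+\frac{T+T^\kappa}{m}.
\]
\end{lemma}

\begin{proof}
We may assume that $\gamma:=\bar w(J)-\bar w(J')$ and $\delta:=\Xi(J,J')/R$ are both positive. It suffices to bound $\gamma\delta$. Choose $j\in J\setminus J'$ with $\bar w_j\ge\gamma/K$. If $\mu(U_j\setminus X_0)>\delta/2$, then $\gamma\delta\le2K\bar M$ and we are done. So assume
\begin{equation}\label{eq:seen}
\mu(U_j\setminus X_0)\le\delta/2.
\end{equation}

\paragraph{Choosing a scale.} Let $b$ be the largest scale with $t:=b\delta\le1$. It exists because $1\in\cB$. The $K$ sets fitted at scale $b$ split $X_0$ into at most $R$ cells, each a union of cells of $\cC$. Merging cells cannot decrease the sum that defines $\Xi$. Hence one of these larger cells contains mass at least $\delta$ of each of the two types. Lemma~\ref{lem:sep} applies, and with $H:=\Hel(P_b,Q_b)$ it gives
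\begin{equation}\label{eq:two}
H\gtrsim t\gamma^2\qquad\text{and}\qquad H\gtrsim\bar w_jt^k\gtrsim\gamma t^k.
\end{equation}

\paragraph{Combining the two bounds.} We claim that
\begin{equation}\label{eq:mod}
H\gtrsim(\gamma t)^{1/\kappa}.
\end{equation}
In cases (P) and (S3), this follows from \eqref{eq:two} and the identity
\[
(t\gamma^2)^{1-1/k}\,(\gamma t^k)^{1/k}=(\gamma t)^{2-1/k}.
\]
In case (F), it follows from the last assertion of Lemma~\ref{lem:sep}.

In case (S2), we first exclude $J=\{1,2\}$. An item of that type is the only item at its input. By the definition of $\cC$, a cell that contains one consists of items that share their input with no other item of $X_0$. For each item of type $J'$ in such a cell, the item of state $j$ at the same input thus lies outside $X_0$, and it has the same mass. Therefore $\Xi(J,J')\le\mu(U_j\setminus X_0)$, which contradicts \eqref{eq:seen}. So $J=\{j\}$, the type $J'$ is the other singleton, and $\bar w_j>1/2$. Now \eqref{eq:two} gives $H\gtrsim t^2$, and $(t\gamma^2)^{2/3}(t^2)^{1/3}=(\gamma t)^{4/3}$ proves \eqref{eq:mod}.

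\paragraph{Conclusion.} If $b$ is the largest element of $\cB$, then $b>m/(kR)$, and $H\le T$ by \eqref{eq:Nb}. By \eqref{eq:mod}, $\gamma\delta=\gamma t/b\lesssim T^\kappa/m$.

Otherwise $Rb\in\cB$, so $t>1/R$. Then \eqref{eq:two} and \eqref{eq:Nb} give $\gamma\lesssim H\le2kbT/m$. Multiplying by $\delta\le1/b$ yields $\gamma\delta\lesssim T/m$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ubptl} and~\ref{thm:ubsft}}

\begin{proof}
For a function $g$ on items, write $\|g\|_V=\sum_{x\in V}\mu(x)|g(x)|$. For $C\in\cC$, let $p(C)=\|f\|_C$, which is the probability that an item falls in $C$. Let $f_C=p(C)/\mu(C)\in[0,1]$.

Projection onto $\Delta(\cA)$ at most doubles the $\ell_1$ distance to $\pi^\star(\cdot|s)$. Also $\|f\|_{X\setminus X_0}=M$. Hence \eqref{eq:rep} gives
\begin{equation}\label{eq:decomp}
\TV(\hat\pi_k,\pi^\star|\rho)\le\|\hat f-f\|_X\le M+\underbrace{\sum_{C\in\cC}\mu(C)|\hat f_C-f_C|}_{I_1}+\underbrace{\sum_{C\in\cC}\|f-f_C\|_C}_{I_2}.
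\end{equation}

\paragraph{Bounding $I_1$.} Fix a cell and omit it from the notation. If $\hat p\le\hat\mu$, then $\hat p=\hat f_C\hat\mu$, so $\mu\hat f_C-p=(\mu-\hat\mu)\hat f_C+(\hat p-p)$. Otherwise $\hat f_C=1$, and $0\le\mu-p\le(\mu-\hat\mu)+(\hat p-p)$. It follows that
\[
I_1\le\sum_C|\hat p(C)-p(C)|+\sum_C|\hat\mu(C)-\mu(C)|.
\]
The spacing of the scales keeps the number of cells linear in $m$:
\[
|\cC|\le2\cdot2^{K|\cB|}=2R^{|\cB|}\le2Rm/k\le Rm.
\]
Condition on the first two batches. By Lemma~\ref{lem:pool}, the first sum has expectation at most $\sqrt{K/n_0}+\sqrt{(|\cC|+1)/(mn_0)}$. The inputs of the third batch are i.i.d., and $v(C|s)\in[0,K]$ has mean $\mu(C)$. So $\hat\mu(C)$ is unbiased with variance at most $K\mu(C)/(mn_0)$. Since $\sum_C\mu(C)\le K$, the Cauchy--Schwarz inequality bounds the expectation of the second sum by $K\sqrt{|\cC|/(mn_0)}$. Therefore $\EE I_1\lesssim1/\sqrt n$.

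\paragraph{Bounding $I_2$.} Let $\bar f(x)=\bar w(J(x))$. By \eqref{eq:norm}, $\|f-\bar f\|_X\le\|w-\bar w\|_1$. For each cell $C$, let $J_C$ be a type of largest mass in $C$. Since $f_C$ is the mean of $f$ on $C$, we have $\|f-f_C\|_C\le2\|f-c\|_C$ for every constant $c$. Taking $c=\bar w(J_C)$,
\begin{align*}
I_2&\le2\|w-\bar w\|_1+2\sum_C\sum_J|\bar w(J)-\bar w(J_C)|\,\mu(C\cap X_J)\\
&\le2\|w-\bar w\|_1+2\sum_{J,J'}|\bar w(J)-\bar w(J')|\ \Xi(J,J')\\
&\lesssim\|w-\bar w\|_1+\bar M+\frac{T+T^\kappa}m.
\end{align*}
The second line uses $\mu(C\cap X_J)\le\mu(C\cap X_{J_C})$. The third applies Lemma~\ref{lem:conf} to at most $4^K$ pairs of types.

\paragraph{Taking expectations.} We have $\EE\|w-\bar w\|_1\le\sqrt{K/n_0}$. Lemma~\ref{lem:fit} and Jensen's inequality give
\[
\frac{\EE[T+T^\kappa]}m\lesssim\frac D{mn}+\frac1m\Big(\frac Dn\Big)^\kappa+\frac{\log(2mn)}{m\,n^\kappa}.
\]
The last term is $\lesssim1/\sqrt n$, because $\log(2mn)\le m\log(2n)$ and $\kappa\ge K/(2K-1)>1/2$. Substituting these bounds and \eqref{eq:M} into \eqref{eq:decomp} shows that the risk is $\lesssim\Phi_\kappa(D)$.
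\end{proof}

\section{Auxiliary Lemmas}

The following are standard bounds, adapted to sessions.

\begin{lemma}\label{lem:pool}
Apply a fixed map to each data point of $n$ sessions, and suppose the image takes at most $N$ values. Let $p$ be the marginal law of one image and $\hat p$ the empirical law of all $mn$ images. Then
\[
\EE\|\hat p-p\|_1\le\sqrt{K/n}+\sqrt{N/(mn)}.
\]
\end{lemma}

\begin{proof}
Let $\tilde w$ be the empirical law of the hidden states, and let $\tilde p$ be the conditional mean of $\hat p$ given the states. Then $\|\tilde p-p\|_1\le\|\tilde w-w\|_1$, whose expectation is at most $\sum_j\sqrt{w_j/n}\le\sqrt{K/n}$. Given the states, the images are independent, so $\hat p(y)$ has conditional variance at most $\tilde p(y)/(mn)$. The Cauchy--Schwarz inequality gives $\EE\|\hat p-\tilde p\|_1\le\sqrt{N/(mn)}$.
\end{proof}

\begin{lemma}\label{lem:missing}
If $X_0$ is the set of items seen in $n_0$ sessions, then
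\[
\EE\sum_jw_j\,\mu(U_j\setminus X_0)\le\frac{K(1+D/m)}{n_0+1}.
\]
\end{lemma}

\begin{proof}
Let $n_j\sim\mathsf{Binomial}(n_0,w_j)$ count the sessions in state $j$. Given $n_j\ge1$, the expectation of $\mu(U_j\setminus X_0)$ is at most
\[
\sum_{x\in U_j}\mu(x)\,e^{-mn_j\mu(x)}\le\frac D{e\,mn_j}\le\frac D{m(n_j+1)}.
\]
Given $n_j=0$, it is at most $1$. In both cases it is at most $(1+D/m)/(n_j+1)$. Finally, $w_j\,\EE[1/(n_j+1)]=(1-(1-w_j)^{n_0+1})/(n_0+1)\le1/(n_0+1)$.
\end{proof}

The last lemma is the usual square-root likelihood ratio bound (see, e.g., \citealp{vdg}), stated for observations that need not be identically distributed.

\begin{lemma}\label{lem:mle}
Let $Y_1,\dots,Y_N$ be independent with values in a finite set, and let $P$ be the average of their laws. For every distribution $Q$ on that set,
\[
\PP\Big(\prod_iQ(Y_i)\ge\prod_iP(Y_i)\Big)\le\exp\big(-N\,\Hel(P,Q)/2\big).
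\]
\end{lemma}

\begin{proof}
Almost surely $P(Y_i)>0$ for all $i$. By Markov's inequality and the inequality of arithmetic and geometric means, the probability is at most
\[
\prod_i\EE\sqrt{\frac{Q(Y_i)}{P(Y_i)}}\le\left(\frac1N\sum_i\EE\sqrt{\frac{Q(Y_i)}{P(Y_i)}}\right)^{N}=\Big(\sum_y\sqrt{P(y)Q(y)}\Big)^N=\Big(1-\frac{\Hel(P,Q)}2\Big)^N.\qedhere
\]
\end{proof}

\end{document}
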